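# Pre-training or fine tuning first? The order of labelled and unlabelled data for a learner with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether unlabelled data should be presented before or after the labels. The model is Ohzeki's perceptron with a margin: Gaussian inputs in $N$ dimensions, with a slab of half-width $g$ removed around the teacher's hyperplane. We take $g$ small but at least $e^{-N/20}$, and $L$ labels, fewer than about $N/g$. A learner with bounded memory and unlimited computing time reads the data once in a prescribed order, with $L_t$ labels preceding the $t$-th of $U$ unlabelled examples. If the memory is below about $N^3/(g(N+L_U))$ bits, we prove that the unlabelled data become useful when $g^2\sum_t(N+L_t)$ reaches $N^2$, up to logarithmic factors. Thus pre-training needs about $N/g^2$ examples however many of the labels follow it, while for $L\gg N$ the reverse order needs only $N^2/(Lg^2)$. For both orders the memory threshold is also sharp up to logarithms. The lower bounds use no complexity assumption.

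## 1. Introduction

Pre-training summarizes unlabelled data in the parameters of a network, and fine tuning then adjusts these parameters with labels. Ohzeki [1] modelled this procedure by a perceptron whose inputs avoid a slab around the decision boundary. His replica analysis shows a metastable state with large error, as does the related analysis of Tanaka [2]. In his experiments, adding labels after pre-training makes the error fall abruptly.

The fine-tuning objective of Ref. [1], however, still contains every unlabelled example. The fall could therefore come from the pre-trained initial condition, or from reading the unlabelled data again once labels are available. This suggests a question that Bayesian inference cannot address, because the posterior does not depend on the order of the data. *If the learner cannot keep its unlabelled examples, how does their value depend on when they arrive?*

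We answer this for every fixed order of presentation. Suppose that $g$ is small but at least $e^{-N/20}$, that there are fewer than about $N/g$ labels, and that a learner with limited memory reads the data once. Up to logarithms, an unlabelled example preceded by $L_t$ labels is then worth $g^2(1+L_t/N)$, and the error falls when the total reaches $N$. Labels that arrive later add nothing to its worth.

For example, take $N/\sqrt g$ labelled examples and a large constant times $N/g^{3/2}$ unlabelled ones. With the labels first, a simple algorithm with $O(N\log(N/g))$ bits finds the teacher to within the angle $g$. With the unlabelled data first, every one-pass learner with fewer than about $N^2/g$ bits stays at an angle of order $\sqrt g$, which the labels achieve alone.

Cao and Vempala [3] recover such a slab from unlabelled data in polynomial time, for a much wider class of distributions. Azar and Nadler [4] study the computational benefit of combining both kinds of data in sparse Gaussian mixtures. Neither work concerns memory or order.

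Our lower bound builds on the method of Raz [5] and Garg, Raz and Tal [6]. For problems such as noisy parity, that method shows that small memory forces exponentially many examples [7, 8]. It cannot apply directly here, since small memory and polynomially many examples suffice. Memory bounds are also known for Gaussian regression [9], non-Gaussian component analysis [10, 11] and planted structures, where an inverse-square dependence on a rare signal appears [12]. To our knowledge, these results give neither the dependence on order nor the thresholds above.

The new step is to split the slab into Fourier components at a cutoff that rises as labels arrive. The components below the cutoff carry little information. Those above it carry enough to identify the teacher, but a small memory cannot retain them.

Section 2 defines the model and proves the lower bounds, including one for pre-training over several epochs. Section 3 gives the matching algorithms, and Section 4 discusses what remains open.

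## 2. Analysis of the order of unsupervised and supervised learning

### 2.1 Problem setting

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$, and let $\sigma$ be the uniform probability on the unit sphere. The teacher $w\sim\sigma$ is the vector $\mathbf w_0/\sqrt N$ of Ref. [1]. Given $w$, the inputs are independent with law

$$P_w(dx)=\frac{\mathbf 1\{|x\cdot w|>g\}}{1-p}\,\gamma(dx),\qquad p=\gamma\{|x\cdot w|\le g\}\le 0.8g .$$

A labelled example also carries $y=\operatorname{sgn}(x\cdot w)$. The error of a unit vector $v$ is $\vartheta=\arccos|v\cdot w|$. Apart from the sign of $v$ and a factor $\pi$, this is the error plotted in Ref. [1].

Throughout we assume

$$e^{-N/20}\le g\le \tfrac1{10},\qquad L\le N/g. \tag{1}$$

In particular $N\ge47$. We write

$$n=N-2,\qquad \Gamma=\sqrt{\log(1/g)},$$

and $c,C$ denote positive absolute constants.

A *schedule* is a fixed ordering of $L$ labelled and $U$ unlabelled examples. Let $L_t$ be the number of labels before the $t$-th unlabelled example, and put

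$$A=\sum_{t=1}^U(N+L_t).$$

Thus $A-NU$ counts the pairs in which a label precedes an unlabelled example.

A *one-pass learner with $S$ bits* has at most $2^S$ states. Its next state is any measurable function of its position in the schedule, its present state and the current example. Its output is a function of the final state. It knows $g$ and the schedule.

In the lower bounds we also let the transitions and the output depend on **all labelled examples read so far**. Fine tuning is therefore unrestricted. Randomized learners are covered by fixing their random choices.

### 2.2 Filtered distribution and Fourier method

For a cutoff $\Omega>0$ with $g\Omega\le1/2$, the low-frequency part of the indicator of $[-g,g]$ is

$$b(z)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\frac{2\sin g\omega}{\omega}\,e^{i\omega z}\,d\omega .$$

It is positive on $[-g,g]$. It satisfies $|b|\le 2g\Omega/\pi$ and, by Plancherel's theorem, $\int b^2dz\le4g^2\Omega/\pi$. We add it back to the density by setting

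$$\psi(z)=\mathbf 1\{|z|>g\}+b(z)>0,\qquad \rho_w(x)=\psi(x\cdot w)/Z,\qquad \tilde P_w=\rho_w\gamma ,$$

where $Z$ is the normalizing constant. The filtered distribution $\tilde P_w$ still has a nearly empty slab, and it is close to $P_w$.

**Lemma 1.** We have $\int(dP_w/d\tilde P_w)^2\,d\tilde P_w\le e^{2g^2\Omega}$.

*Proof.* Take expectations over a standard Gaussian $z$. Since $Z=1-p+\mathbb Eb$ and $(1+b)^{-1}\le1-b+2b^2$, the integral is

$$\frac{Z}{(1-p)^2}\,\mathbb E\Big[\frac1{1+b};|z|>g\Big]\le\Big(1+\frac{\mathbb Eb}{1-p}\Big)\Big(1+\frac{2\mathbb Eb^2-\mathbb E[b;|z|>g]}{1-p}\Big).$$

This is at most $\exp\{(\mathbb E[b;|z|\le g]+2\mathbb Eb^2)/(1-p)\}$. Now use $\mathbb E[b;|z|\le g]\le0.51g^2\Omega$, $\;2\mathbb Eb^2\le1.02g^2\Omega$ and $1-p\ge0.92$. ∎

Next we show that the filtered slab almost disappears when it is averaged over any sufficiently large set of teachers. Put $D=2\Gamma^2$, so that $2\le D\le n/2$. For a scale $0<r\le1$, choose

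$$\Omega=\frac{9\sqrt D}{r},\qquad k=\frac{n}{8g\Omega},\qquad \Lambda=\exp\big(2kg^2\Omega+e^{-n/4}\big). \tag{2}$$

We continue to assume $g\Omega\le1/2$, so $k\ge1$. Write $[a]_1=\max\{1,a\}$.

**Lemma 2.** We have $\rho_w\le e^{2g\Omega}$. Moreover, let $\pi$ be uniform on a set of $\sigma$-measure at least $(3r)^n$, and let $0\le f\le e^n$. Then

$$\mathbb E_{x\sim\gamma}\Big[\int f(w)\rho_w(x)\,\pi(dw)\Big]_1^k\le\Lambda\Big[\int f\,d\pi\Big]_1^k .$$

*Proof.* First let $\nu\le r^{-n}\sigma$ be any probability measure. Put $\hat\nu(\xi)=\int e^{i\xi\cdot w}\nu(dw)$ and $q=n/D\ge2$.

We use Beckner's inequality [13]. For $\hat F(\xi)=\int_{\mathbb R^n}e^{2\pi i\xi\cdot z}F(z)\,dz$ and $1/q+1/q'=1$, it states that

$$\|\hat F\|_q\le\big(q'^{1/q'}/q^{1/q}\big)^{n/2}\|F\|_{q'}.$$

Since $q'^{\,q/q'}\le e$ and $(q'-1)(q-1)=1$, it follows that

$$\int|\hat F|^q\le(e/q)^{n/2}\|F\|_\infty\qquad\text{whenever }\|F\|_1\le1 .$$

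Split vectors as $x=(x',x'')\in\mathbb R^n\times\mathbb R^2$. Under $\sigma$, the component $w'$ is uniform on the unit ball of $\mathbb R^n$, whose volume is at least $(4/n)^{n/2}$. For fixed $x''$ and $\omega>0$ we therefore have $\hat\nu(\omega x)=\hat F(\omega x'/2\pi)$, where $\|F\|_1\le1$ and $\|F\|_\infty\le r^{-n}(n/4)^{n/2}$. The density of $\omega x'/2\pi$ is at most $(2\pi/\omega^2)^{n/2}$. Hence

$$\mathbb E|\hat\nu(\omega x)|^q\le\Big(\frac{\pi eD}{2r^2\omega^2}\Big)^{n/2},\qquad\text{so}\qquad \|\hat\nu(\omega x)\|_{L^q(\gamma)}\le\Big(\frac{\Omega}{3\omega}\Big)^{D}.$$

In particular, $\hat\nu(\omega x)$ is integrable in $\omega$ for almost every $x$. Fourier inversion gives

$$\Psi(x):=\int\psi(x\cdot w)\,\nu(dw)-1=-\frac1{2\pi}\int_{|\omega|>\Omega}\frac{2\sin g\omega}{\omega}\,\hat\nu(\omega x)\,d\omega .$$

By Minkowski's inequality and $3^{-D}\le g^2$,

$$\|\Psi\|_{L^q(\gamma)}\le\frac{2g}{\pi}\int_\Omega^\infty\Big(\frac\Omega{3\omega}\Big)^Dd\omega\le g^3\Omega .$$

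Taking $\nu=\sigma$ gives $Z\ge1-g^3\Omega$. Thus $1/Z\le e^{g^2\Omega}$ and $\rho_w\le e^{2g\Omega}$.

By Markov's inequality, $\gamma\{|\Psi|>g^2\Omega\}\le g^q=e^{-n/2}$. Outside this event, $\int\rho_w\,d\nu\le e^{2g^2\Omega}$. Therefore

$$\mathbb E\Big[\int\rho_w(x)\,\nu(dw)\Big]_1^k\le e^{2kg^2\Omega}+e^{-n/2}e^{2kg\Omega}\le\Lambda. \tag{3}$$

Finally, let $Y=[\int f\,d\pi]_1$. Choose $\delta\in[0,1]$ so that $\nu=(f+\delta)\pi/Y$ is a probability measure. Its density with respect to $\sigma$ is at most $(e^n+1)(3r)^{-n}\le r^{-n}$. Also $[\int f\rho_w\,d\pi]_1\le Y[\int\rho_w\,d\nu]_1$, so Eq. (3) completes the proof. ∎

### 2.3 Effect of bounded memory

We now compare filtered data with pure noise, as seen through a small memory. The moment of order $k$ used below is a form of the progress function of Refs. [5, 6]. Tracking the surviving mass jointly in the state and the teacher is also done in Ref. [8].

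**Lemma 3.** Use the parameters (2). Let a one-pass learner with $S$ bits and a fixed initial state read $u\le e^{n/4}$ unlabelled examples. Denote the law of its final state by $\tilde P_w(a)$ for filtered inputs, and by $Q(a)$ for inputs from $\gamma$. Suppose that

$$\Delta:=2ug^2\Omega+(S+8n)/k\le n .$$

Then there are nonnegative functions $G_w(a)\le\min\{\tilde P_w(a),e^\Delta Q(a)\}$ and $\eta(w)$ such that

$$1-\sum_aG_w(a)\le e^{-6n}+\eta(w),\qquad\int\eta\,d\sigma\le(12r)^n .$$

*Proof.* All expectations refer to inputs from $\gamma$. Let $M_t$ be the state at time $t$ and $Q_t$ its law. We ignore states of probability zero. Starting from $f_{0,M_0}=1$, define

$$f^+_{t,a}(w)=\mathbb E\big[f_{t-1,M_{t-1}}(w)\rho_w(x_t)\,\big|\,M_t=a\big],$$

$$B_{t,a}=\{w:f^+_{t,a}(w)>e^\Delta\},\qquad f_{t,a}=f^+_{t,a}\mathbf 1_{B_{t,a}^c}.$$

By induction, $Q_t(a)f_{t,a}(w)$ is the probability, under $\tilde P_w$, that $M_t=a$ and that $w\notin B_{s,M_s}$ for all $s\le t$. Set $G_w(a)=Q(a)f_{u,a}(w)$. Since $f^+\le e^{n+1}$, the discarded mass satisfies

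$$1-\sum_aG_w(a)\le e^{n+1}\sum_{t,a}Q_t(a)\mathbf 1_{B_{t,a}}(w). \tag{4}$$

Let $\eta(w)$ be the contribution to the right side from pairs with $\sigma(B_{t,a})<(3r)^n$. Its integral is at most $e^{n+1}u(3r)^n\le(12r)^n$.

Fix any other pair $(t,a)$, and let $\pi$ be uniform on $B_{t,a}$. Put $Y_s=[\int f_{s,M_s}d\pi]_1$, and define $Y_s^+$ in the same way from $f^+$. Apply Jensen's inequality conditionally on $M_s$, and then Lemma 2 conditionally on $M_{s-1}$. This gives

$$\mathbb EY_s^k\le\mathbb E(Y_s^+)^k\le\Lambda\,\mathbb EY_{s-1}^k .$$

On the event $M_t=a$ we have $Y_t^+\ge e^\Delta$. Hence

$$Q_t(a)\le\Lambda^ue^{-k\Delta}\le e^{1-S-8n}.$$

There are at most $u2^S$ such pairs, so together they contribute at most $e^{-6n}$ to Eq. (4). ∎

The information in the labels is controlled by counting.

**Lemma 4.** Let $\mathcal L$ consist of at most $\min\{\lambda N,N/g\}$ labelled examples, where $1\le\lambda\le4/g$. Suppose that $\eta\ge0$ and $\int\eta(w,\mathcal L)\,\sigma(dw)\le\epsilon$ for every value of $\mathcal L$. Then, under the joint law of the teacher and the examples,

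$$\mathbb E\,\eta(w,\mathcal L)\le(e^3\lambda)^n\epsilon .$$

*Proof.* Given $w$, the inputs have density at most $(1-p)^{-N/g}\le e^N$ with respect to independent Gaussians. By Sauer's lemma [14], hyperplanes through the origin produce at most $(e\lambda)^N$ sign patterns on these inputs. Summing over the patterns gives $\mathbb E\eta\le(e^2\lambda)^N\epsilon$. Finally, $(e^2\lambda)^2\le e^n$ by Eq. (1). ∎

### 2.4 Lower bound for a general schedule

**Theorem 1.** Assume Eq. (1). There is an absolute constant $c>0$ with the following property. If

$$\Gamma g^2A\le cN^2\qquad\text{and}\qquad\Gamma g\,(N+L_U)(S+N^2)\le cN^3, \tag{5}$$

then every one-pass learner with $S$ bits satisfies

$$\mathbb P\Big(\vartheta\le e^{-9}\frac{N}{N+L}\Big)\le e^{-N}. \tag{6}$$

Here $L_U=0$ if $U=0$.

*Proof.* We cut the schedule into phases and use a different cutoff in each. Phase $j$ consists of the $u_j$ unlabelled examples with

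$$2^j\le1+L_t/N<2^{j+1},\qquad 0\le j\le J=\lfloor\log_2(1+L_U/N)\rfloor .$$

Take $r_j=e^{-13}2^{-j}$ in Eq. (2). Then $\Omega_j=C_0\Gamma2^j$ for an absolute constant $C_0$, and

$$\sum_ju_j\Omega_j\le \frac{C_0\Gamma A}N,\qquad\sum_j\Omega_j\le\frac{2C_0\Gamma(N+L_U)}N .$$

For small $c$, Eq. (5) therefore gives $g\Omega_j\le1/2$ and

$$\sum_j\Delta_j=2g^2\sum_ju_j\Omega_j+\frac{8g(S+8n)}n\sum_j\Omega_j\le n. \tag{7}$$

Also $u_j\le N/g^2\le e^{n/4}$ and $J+1\le N$.

Besides the true experiment $\mathbb P$, consider two others with the same teacher and labelled examples. In $\tilde{\mathbb P}$, the unlabelled examples of phase $j$ are filtered at $\Omega_j$. In $\mathbb Q$, all unlabelled examples are independent Gaussian noise. Let $\mathcal E$ be the event in Eq. (6).

Let $a_j$ be the state just after the last unlabelled example of phase $j$. We let $a_{-1}$ be the initial state, and put $a_j=a_{j-1}$ for an empty phase. Let $\mathcal L_j$ consist of the first $\min\{L,2^{j+1}N\}$ labelled examples. These include every label read up to the end of phase $j$. Given $\mathcal L_j$ and $a_{j-1}$, the passage to $a_j$ is thus performed by a learner of the kind in Lemma 3. That lemma supplies a kernel $G_j$ and a function $\eta_j(w;\mathcal L_j,a_{j-1})$.

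Condition on the teacher and all labelled examples. Write each filtered transition kernel as $G_j$ plus a nonnegative remainder, and expand according to the first phase in which the remainder is used. By Eq. (7), every initial product of the $G_j$ is at most $e^n$ times the corresponding product under $\mathbb Q$. Averaging gives

$$\tilde{\mathbb P}(\mathcal E)\le e^n\Big\{\mathbb Q(\mathcal E)+\sum_j\big(e^{-6n}+\mathbb E_{\mathbb Q}\,\eta_j\big)\Big\}. \tag{8}$$

Under $\mathbb Q$, fix the unlabelled noise, which is independent of the teacher and the labelled examples. Then $a_{j-1}$ is a function of $\mathcal L_j$. Lemma 4 with $\lambda=2^{j+1}$ gives

$$\mathbb E_{\mathbb Q}\,\eta_j\le(e^3\,2^{j+1}\cdot12r_j)^n\le e^{-6n}.$$

With the noise fixed, the output $v$ is likewise a function of the labelled examples. For fixed $v$ we have $\sigma\{\vartheta\le\theta\}\le\theta^n$, as one sees by projecting $w$ onto $n$ directions orthogonal to $v$. Lemma 4 with $\lambda=1+L/N$ now gives

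$$\mathbb Q(\mathcal E)\le e^{-6n}. \tag{9}$$

Hence Eq. (8) yields $\tilde{\mathbb P}(\mathcal E)\le(2N+1)e^{-5n}\le e^{-4n}$.

It remains to restore the low frequencies. By the Cauchy–Schwarz inequality, Lemma 1 and Eq. (7),

$$\mathbb P(\mathcal E)^2\le\exp\Big(2g^2\sum_ju_j\Omega_j\Big)\,\tilde{\mathbb P}(\mathcal E)\le e^{-3n}\le e^{-2N}. \tag{10}$$

This proves the theorem. ∎

The factor $\Gamma$ does not depend on $N$. The theorem therefore remains informative in the limit of Ref. [1], where $N\to\infty$ with $g$, $\alpha=L/N$ and $\beta=U/N$ fixed, provided that $g$ is small.

### 2.5 Pre-training for several epochs

Pre-training often passes through the same data many times. Lemma 2 covers this case when combined with the standard reduction to communication used in Ref. [10].

**Theorem 2.** Assume Eq. (1). Let a learner with $S\ge1$ bits pass $T\ge1$ times through the unlabelled examples before it sees any label. Let its output be an arbitrary function of the resulting state and the labelled examples. For a small absolute constant $c$, Eq. (6) holds whenever

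$$\Gamma g\le c,\qquad\Gamma g^2U\le cN,\qquad\Gamma TS\le cN^2 .$$

*Proof.* Take $r=e^{-13}$, so that $\Omega=C_0\Gamma$. Divide the unlabelled examples into $K$ consecutive blocks of size at most $n/(2g\Omega)$. For small $c$ we can do this with $K\le1/g$. The likelihood ratio of a block is at most $e^n$.

For a set $H$ of possible values of a block of size $m$, with $\gamma(H)>0$, define

$$\Delta(H)=2mg^2\Omega+\frac{2-\log\gamma(H)}k,\qquad B_H=\{w:\tilde P_w(H)>e^{\Delta(H)}\gamma(H)\}.$$

We claim that $\sigma(B_H)<(3r)^n$. Otherwise, let $\pi$ be uniform on $B_H$. Applying Lemma 2 successively to the $m\le e^{n/4}$ examples gives

$$\mathbb E\Big[\int\prod_{i\le m}\rho_w(x_i)\,\pi(dw)\Big]_1^k\le e^{2kmg^2\Omega+1}.$$

By Jensen's inequality on $H$, the left side is at least $\gamma(H)e^{k\Delta(H)}=e^{2kmg^2\Omega+2}$. This contradiction proves the claim.

Record the state after each of the $R=TK\le e^{n/4}$ visits to a block. The data consistent with a prefix $\tau$ of this record form a product $H_1\times\dots\times H_K$. Call $(w,\tau)$ *good* if $Q(\tau)\ge e^{-RS-8n}$ and $w\notin B_{H_i}$ for every $i$. The empty prefix is good. For a good pair and small $c$,

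$$\log\frac{\tilde P_w(\tau)}{Q(\tau)}\le\sum_i\Delta(H_i)\le2Ug^2\Omega+\frac{RS+8n+2K}k\le n .$$

A visit changes only one factor $H_i$. At the first prefix that is not good, the likelihood ratio is therefore at most $e^{2n}$. The $\tilde{\mathbb P}$-probability that such a prefix occurs is consequently at most

$$e^{2n}R\,\big\{2^{RS}e^{-RS-8n}+(3r)^n\big\}\le e^{-5n}.$$

The bound (9) holds as before. Thus $\tilde{\mathbb P}(\mathcal E)\le e^{-5n}+e^n\mathbb Q(\mathcal E)\le e^{-4n}$, and Eq. (10) finishes the proof. ∎

## 3. Thresholds and algorithmic verification

We now construct learners that attain these bounds up to logarithms. They do not store labelled examples. They adapt two known devices, localization near the current hyperplane [15] and the block power method [16].

**Theorem 3.** Assume Eq. (1). For a large absolute constant $C$, each of the following conditions allows a one-pass learner to reach $\vartheta\le g$ with probability at least $0.9$, for every teacher.

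1. For some $\ell\ge CN$, at least $CN^2/(\ell g^2)$ unlabelled examples follow the $\ell$-th label.
2. There are at least $CN(\log N)^2/g^2$ unlabelled examples.
3. For some $\ell\ge0$, at least $C(N/g)\log(1/g)$ unlabelled examples follow the first $\ell$ labels, and $S\ge CN^3\log^2(N/g)/(g(N+\ell))$.

In cases 1 and 2, the learner uses $O(N\log(N/g))$ bits and $O(N)$ elementary operations per example. One of these two cases holds for every schedule with $g^2A\ge C'N^2\log^2(N/g)$, where $C'$ is another absolute constant.

*Proof.* We round stored numbers to $O(\log(N/g))$ bits. The learners use polynomially many examples in $N/g$, and with probability $0.99$ all of these have polynomially bounded norm. Rounding errors can therefore be kept below any fixed power of $g/N$, and the estimates below leave room for them.

*Halving the angle.* Suppose that the current unit vector $v$ makes an angle $\phi\le\theta$ with $w$, where $g\le\theta\le1/10$. Write $x=x_\parallel v+x_\perp$ and $w=v\cos\phi+w_\perp$. With $s=5\theta$, define

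$$W=(1-p)\sqrt{\pi/2}\;e^{-x_\parallel^2(s^{-2}-1)/2},\qquad
V=\begin{cases}yW\,x_\perp&\text{for a labelled example},\\ (x_\parallel/g)W\,x_\perp&\text{for an unlabelled example}.\end{cases}$$

The update replaces $v$ by the normalization of $v+\bar V$, where $\bar V$ is the average over $m$ new examples of one kind.

Multiplying $\gamma$ by the exponential in $W$ gives $s$ times a Gaussian measure in which $x_\parallel$ has variance $s^2$. Under that measure, $x\cdot w$ has variance

$$\kappa^2=s^2\cos^2\phi+\sin^2\phi\in[s^2,1.04s^2].$$

Gaussian integration by parts, once for labelled examples and twice for unlabelled ones, gives respectively

$$\mathbb EV=\frac s\kappa\,e^{-g^2/2\kappa^2}\,w_\perp,\qquad\mathbb EV=\Big(\frac s\kappa\Big)^3e^{-g^2/2\kappa^2}\cos\phi\;w_\perp .$$

In both cases $\mathbb EV$ is $w_\perp/\cos\phi$ times a number in $[0.9,1]$. The second moments $\mathbb E|V|^2$ are at most $8N\theta$ and $200N\theta^3/g^2$, respectively.

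Radial projection from the tangent plane at $v$ does not increase lengths. The new angle is therefore at most

$$|\bar V-w_\perp/\cos\phi|\le0.11\,\theta+|\bar V-\mathbb EV|.$$

By Chebyshev's inequality at the level $\theta/3$, the new angle is below $\theta/2$ except with probability

$$\frac{72N}{m\theta}\quad\text{(labelled)},\qquad\frac{1800N\theta}{mg^2}\quad\text{(unlabelled)}. \tag{11}$$

*Case 1.* The mean of $yx$ is a multiple of $w$ of length at least $0.79$. Averaging $O(N)$ labelled examples thus gives an angle at most $1/10$, with probability $0.99$.

Fix $\theta_*\in[g,1/10]$. Apply labelled halving steps at the scales $\theta=2^{-i}/10>\theta_*$, with $m$ a large constant times $N/\sqrt{\theta\theta_*}$. The sample sizes and the probabilities (11) form geometric series. They sum to $O(N/\theta_*)$ and to at most $0.01$, respectively. Hence, for an absolute constant $C_1\ge1$, the first $\ell\ge10C_1N$ labels give

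$$\phi\le\theta_*=C_1N/\ell \tag{12}$$

with probability $0.98$.

Continue with unlabelled steps at the scales $\theta=2^{-i}\theta_*>g$, with $m$ a large constant times $N\sqrt{\theta\theta_*}/g^2$. These steps use $O(N\theta_*/g^2)$ examples in total and fail with probability at most $0.01$. This proves case 1.

*Case 2.* We have $\mathbb E\,xx^{\mathsf T}=I+\mu ww^{\mathsf T}$ with $\mu=\sqrt{2/\pi}\,ge^{-g^2/2}/(1-p)\ge g/2$. Start from a random unit vector $v$, for which $|v\cdot w|\ge1/(100\sqrt N)$ with probability $0.99$. Repeatedly replace $v$ by the normalized average of $\mu^{-1}((x\cdot v)x-v)$ over $m$ new examples.

This average equals $(v\cdot w)w+\zeta$, where

$$\mathbb E|\zeta|^2=O\big(N/(mg^2)\big),\qquad \mathbb E(\zeta\cdot w)^2=O\big(1/(mg^2)\big).$$

Take $m$ to be a large constant times $N\log N/g^2$. With probability $0.99$, we have $|\zeta|\le1/100$ and $|\zeta\cdot w|\le1/(1000\sqrt N)$ in each of $O(\log N)$ rounds. The new error then satisfies $\tan\vartheta\le1/(90|v\cdot w|)$. Thus $|v\cdot w|$ grows by a factor of at least 8 until it reaches $1/9$, and afterwards $\vartheta\le1/10$. Since $P_w=P_{-w}$, the unlabelled halving steps with $\theta_*=1/10$ finish the task.

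*Case 3.* Suppose first that $\ell\ge10C_1N$, and obtain $v_0$ within the angle $\theta_*$ of Eq. (12). Read $m=O((N/g)\log(1/g))$ unlabelled examples, and store those with $|x\cdot v_0|\le4\theta_*$ to Euclidean accuracy $g/10$. With probability $0.99$ there are $O(m\theta_*)$ of them, and they fit in the stated memory.

Output any $v$ within $\theta_*$ of $v_0$ that has margin at least $0.9g$ on the stored points. The teacher is one such vector. For any such $v$, none of the $m$ examples lies in

$$R_v=\{x:|x\cdot v|<0.8g,\ |x\cdot v_0|\le4\theta_*\}.$$

Suppose that $\vartheta>g$. Under $\gamma$, condition on a value of $x\cdot v$ in $(-0.8g,0.8g)$. Then $x\cdot w$ has standard deviation at least $\sin g$, so $|x\cdot w|>g$ with probability at least $0.3$. Also $|x\cdot v_0|>4\theta_*$ with probability at most $0.01$. Hence $P_w(R_v)\ge g/6$.

The sets $R_v$ have VC dimension $O(N)$. The $\epsilon$-net theorem [17] states that, for a class of VC dimension $d$, a sample of size $O((d/\epsilon)\log(1/\epsilon))$ meets every member of measure at least $\epsilon$, with probability $0.99$. Taking $\epsilon=g/6$ excludes $\vartheta>g$.

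If $\ell<10C_1N$, store all $m$ examples and omit the conditions involving $v_0$. The same argument applies.

*General schedules.* Let $U_\ell$ count the unlabelled examples after the $\ell$-th label, so that $A=NU+\sum_{\ell\le L}U_\ell$. If cases 1 and 2 both fail, then

$$A\le(C+1)NU+\sum_{CN\le\ell\le L}\frac{CN^2}{\ell g^2}=O\big(N^2g^{-2}\log^2(N/g)\big).$$

This proves the last assertion. ∎

The table compares the two extreme schedules for one-pass learners, under Eq. (1) and for $C\le\alpha\le c/(g\Gamma)$. Failure means that the error stays of order $1/\alpha$ or larger, which by Eq. (12) is what the labels give alone. Success means $\vartheta\le g$.

| | Unlabelled data first | Labelled data first |
|---|---|---|
| Every learner fails if | $\beta\le c/(g^2\Gamma)$ | $\alpha\beta\le c/(g^2\Gamma)$ |
| and its memory satisfies | $S\le cN^2/(g\Gamma)$ | $S\le cN^2/(\alpha g\Gamma)$ |
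| $O(N\log(N/g))$ bits succeed if | $\beta\ge C(\log N)^2/g^2$ | $\alpha\beta\ge C/g^2$ |
| $\beta\ge Cg^{-1}\log(1/g)$ suffices if | $S\ge CN^2\log^2(N/g)/g$ | $S\ge CN^2\log^2(N/g)/(\alpha g)$ |

## 4. Conclusion

For a one-pass learner with bounded memory in this model, a label raises the value only of those unlabelled examples that come after it. In the range of the table, presenting the labels first saves a factor of about $\alpha$ in unlabelled data. Up to logarithms, pre-training can make up the difference only with enough memory to store a data set that already determines the teacher.

This also clarifies the escape from the metastable state in Ref. [1]. Below the pre-training threshold, and within the memory and epoch limits of Theorems 1 and 2, a pre-trained state improves on the labels by at most a constant factor. Any larger gain must come from reading unlabelled data after the labels have arrived.

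Our upper and lower bounds differ by logarithmic factors, and we have not optimized the constants. In particular, we do not locate the spinodal point of the replica equations exactly. It also remains open whether the memory threshold $N^2/g$ survives over many epochs, since Theorem 2 reaches only $TS$ of order $N^2/\Gamma$.

## References

1. M. Ohzeki, *Statistical-mechanical analysis of pre-training and fine tuning in deep learning*, J. Phys. Soc. Jpn. **84**, 034003 (2015).
2. T. Tanaka, J. Phys.: Conf. Ser. **473**, 012001 (2013).
3. X. Cao and S. S. Vempala, *Contrastive moments: unsupervised halfspace learning in polynomial time*, arXiv:2311.01435.
4. E. Azar and B. Nadler, *Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data*, arXiv:2409.03335.
5. R. Raz, *A time-space lower bound for a large class of learning problems*, FOCS (2017).
6. S. Garg, R. Raz and A. Tal, *Extractor-based time-space lower bounds for learning*, STOC (2018).
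7. S. Garg, P. K. Kothari, P. Liu and R. Raz, *Memory-sample lower bounds for learning parity with noise*, RANDOM (2021).
8. *An optimal memory lower bound for learning parity with noise*, arXiv:2612.49123.
9. V. Sharan, A. Sidford and G. Valiant, *Memory-sample tradeoffs for linear regression with small error*, STOC (2019); OpenAI, *Memory and precision in noiseless Gaussian regression*, preprint (2026).
10. R. Dudeja and D. Hsu, *Statistical-computational trade-offs in tensor PCA and related problems via communication complexity*, arXiv:2204.07526.
11. *Memory-sample tradeoffs in high-dimensional statistics*, arXiv:2612.42591.
12. S. Garg, J. Hastings, C. Pabbaraju and V. Sharan, *A unified approach to memory-sample tradeoffs for detecting planted structures*, arXiv:2603.00770.
13. W. Beckner, Ann. Math. **102**, 159 (1975).
14. N. Sauer, J. Combin. Theory A **13**, 145 (1972).
15. M.-F. Balcan, A. Broder and T. Zhang, *Margin based active learning*, COLT (2007).
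16. I. Mitliagkas, C. Caramanis and P. Jain, *Memory limited, streaming PCA*, NIPS (2013).
17. A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, J. ACM **36**, 929 (1989).
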